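# Escaping the Native Space for General Kernels: A Sharp Threshold for Gaussian Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kriging with a Mercer kernel $k$ when the observed Gaussian random variable is rougher than the model, its covariance being dominated by a power $k_\theta$ with $\theta\le1$. We assume that the eigenvalues of $k$ are $O(j^{-\alpha})$ for some $\alpha>1$, and nothing about the eigenfunctions. For each $n$ we construct at most $n$ points for which the posterior covariance of the model has operator norm at most $n^{-\alpha+o(1)}$ on $L^2$. On these points, unregularized interpolation has mean square $L^2$ error $O(n^{1-\alpha\theta})$, simultaneously for all $\theta>\theta_*:=(\alpha+1)/(2\alpha)$. This rate is optimal when the eigenvalues have exact order $j^{-\alpha}$. The threshold is sharp: there is such a kernel for which, if $1/\alpha<\theta<\theta_*$, every point set with nearly optimal posterior covariance loses a power of $n$. For the same kernel, the worst-case error over the RKHS of $k_\theta$ loses a power of $n$ for every point set and every $\theta\in(1/\alpha,1)$.

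## 1 Introduction

Kriging reconstructs a function from exact observations by treating it as a realization of a Gaussian random variable. In computer experiments and spatial statistics the covariance kernel is chosen by the user, and the function may be rougher than this choice suggests. Even for the correct kernel, the realizations lie almost surely outside an infinite-dimensional reproducing kernel Hilbert space (RKHS), or native space. An error analysis therefore has to escape the native space.

For Sobolev kernels there is a satisfactory theory. Narcowich, Ward, and Wendland [18] showed that interpolation on quasi-uniform points converges at the optimal rate for functions of lower Sobolev smoothness. One kernel and one point set thus serve a whole scale of spaces. Statistical counterparts are given in [15, 22], and recent related work includes [8, 11]. The proof in [18] relies on the geometry of the domain and on band-limited functions, neither of which is available for a general kernel.

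Winkle, Steinwart, and Haasdonk [23] point out that the problem is open for general RKHSs. They derive rates for realizations from rates for the posterior covariance, using an escape estimate in the scaled RKHSs of [13]. Their model is correctly specified, and their larger space is built from the observation functionals themselves. We ask whether interpolation adapts to a larger space that is fixed in advance, as it does in the Sobolev case.

In this paper we answer this question for the power spaces $H^\theta$, which generalize the Sobolev scale. Let $X_\theta$ be the Gaussian random variable with RKHS $H^\theta$, and let the eigenvalues of $k$ have order $j^{-\alpha}$. The best possible mean square $L^2$ error for $X_\theta$ has order $n^{1-\alpha\theta}$. We prove the following for $1/\alpha<\theta\le1$.

* If $\alpha\theta-1>(\alpha-1)/2$, interpolation with $k$ attains this order for every such kernel. The points are nearly optimal for the native space and do not depend on $\theta$.
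* If $\alpha\theta-1<(\alpha-1)/2$, there is a kernel for which no points that are nearly optimal for the native space attain it. For $\theta$ close to $1/\alpha$, the error on all such points diverges.
* For the worst-case error over the unit ball of $H^\theta$, the same kernel misses the optimal rate for every $\theta<1$ and every choice of points.

So the theorem of [18] has no analogue for general kernels, while its version for Gaussian realizations holds down to half of the convergence rate of the model. Our point sets are not nested, and we do not treat the endpoint.

Earlier results for general kernels concern different situations. Superconvergence results cover $\theta\ge1$ [14]. Results for $\theta<1$ in learning theory use regularization and embedding assumptions [10, 24]. Optimal points for targets in the native space exist by [7], and sampling schemes for such targets include volume sampling [3] and randomly pivoted Cholesky [4, 9]. Outside the native space there is a new difficulty: an additional point can increase the error, so a small posterior covariance is not enough.

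We select points at random according to the ridge leverage scores [1] of the current posterior kernel, while the ridge parameter moves. The idea of sampling against a moving resolvent comes from the barrier method [2] and its randomized forms [5, 17]. The new ingredient is an estimate for the components of the model that have small variance. Roughly, interpolation on our points amplifies such a component at most to the geometric mean of its variance and the model error. This geometric mean produces the threshold.

Section 2 fixes the notation. Section 3 states the results, and Section 4 applies them to several classes of kernels. Section 5 contains the proofs, apart from some random matrix estimates, which are in Appendix A.

## 2 Preliminaries

Let $(\Omega,\mathcal A,\mu)$ be a probability space and $(T,\rho)$ a $\sigma$-finite measure space. We write $\|\cdot\|$ for the norm of $L^2=L^2(\rho)$ and for operator norms, and $|\cdot|$ for Euclidean norms and cardinalities. The singular values of an operator are $s_1\ge s_2\ge\dots$, and $(f\otimes g)h:=\langle g,h\rangle f$.

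### Kernels and Power Spaces

Throughout, $k$ is a kernel with a pointwise convergent Mercer expansion
$$k(s,t)=\sum_j\lambda_je_j(s)e_j(t),$$
where $\lambda_1\ge\lambda_2\ge\dots>0$ is summable and $(e_j)$ is orthonormal in $L^2$. This includes all continuous kernels on compact metric spaces with a finite measure of full support; see [20] for more general conditions. The RKHS $H$ of $k$ has the orthonormal basis (ONB) $(\sqrt{\lambda_j}e_j)$. The *effective dimension* at level $\eta>0$ is
$$\mathcal N(\eta):=\sum_j\frac{\lambda_j}{\lambda_j+\eta}.$$

For $0\le\gamma\le1$, the *power space* $H^\gamma$ consists of all $f=\sum_jb_je_j$ with
$$\|f\|_\gamma^2:=\sum_j\lambda_j^{-\gamma}b_j^2<\infty .$$
Thus $\|\cdot\|_0=\|\cdot\|$ and $H^1=H$. If $\sum_j\lambda_j^\theta<\infty$, then $\sum_j\lambda_j^\theta e_j(t)^2<\infty$ almost everywhere. By monotonicity a single null set serves all such $\theta\le 1$, and we delete it from $T$. Then $H^\theta$ is the RKHS of $k_\theta(s,t):=\sum_j\lambda_j^\theta e_j(s)e_j(t)$.

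### Gaussian Random Variables

Let $(r_j)$ be independent standard normal variables. If $\sum_j\lambda_j^\theta<\infty$, we set
$$X_\theta:=\sum_j\lambda_j^{\theta/2}r_je_j,\qquad X:=X_1 .$$
We write $Y\preceq X_\theta$ if $Y=\sum_ir_if_i$, where the $f_i$ are the images of the unit vectors under an operator $F:\ell^2\to H^\theta$ with $\|F\|\le1$. These series converge almost surely in $L^2$ and at each fixed point. In distribution, they are exactly the centered Gaussian processes whose covariance kernel $k_Y$ makes $k_\theta-k_Y$ positive semidefinite.

### Kriging

For a finite set $S\subset T$ and a function $f$ on $T$, let
$$I_Sf:=k(\cdot,S)\,k(S,S)^{+}f|_S ,$$
where $+$ denotes the pseudoinverse. We always interpolate with $k$, whatever the target. On $H$, the map $I_S$ is the orthogonal projection onto the span of the functions $k_t:=k(\cdot,t)$, $t\in S$. Moreover, $I_SX$ is the conditional expectation of $X$ given $X|_S$.

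The posterior covariance $K_S:=\operatorname{cov}(X)-\operatorname{cov}(I_SX)$, viewed as an operator on $L^2$, satisfies
$$\|K_S\|=\sup_{\|f\|_H\le1}\|f-I_Sf\|^2\ge\lambda_{|S|+1},\qquad \operatorname{tr}K_S=\mathbb E\|X-I_SX\|^2 .$$
For $Y\preceq X_\theta$, the ideal property of the Hilbert–Schmidt norm gives
$$\mathbb E\|Y-I_SY\|_\gamma^2=\|(1-I_S)F\|^2_{\mathrm{HS}(\ell^2,H^\gamma)}\le\sum_j\lambda_j^\theta\|e_j-I_Se_j\|_\gamma^2, \tag{1}$$
with equality for $Y=X_\theta$. Finally, every estimator $\hat X$ based on $n$ linear functionals of $X_\theta$ satisfies
$$\mathbb E\|X_\theta-\hat X\|_\gamma^2\ge\sum_{j>n}\lambda_j^{\theta-\gamma}, \tag{2}$$
see [19].

## 3 Main Results

We start with an inequality that needs no rate of decay for the eigenvalues. For $0<\delta\le1$ let
$$\psi(\delta):=\sqrt\delta\cdot6^{\sqrt{\log_2(1/\delta)}},$$
so that $\psi(\delta)=\delta^{1/2-o(1)}$ as $\delta\to0$.

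**Theorem 3.1.** *Let $\eta>0$ and $N\ge\mathcal N(\eta)$. There is a random finite set $S\subset T$, whose law depends only on $k,\rho,\eta$, such that $k(S,S)$ is almost surely invertible and the following hold.*

*(i) $\mathbb E|S|\le2N$.*

*(ii) $\mathbb E\operatorname{tr}K_S^p\le2^{p(p-1)/2}\eta^pN$ for all integers $p\ge1$.*

*(iii) If $Y\preceq X$ is independent of $S$ and $\mathbb E\|Y\|^2\le\delta\eta N$ for some $\delta\in(0,1]$, then*
$$\mathbb E\Big(\|Y-I_SY\|^2+\eta\|I_SY\|_H^2\Big)\le27\,\psi(\delta)\,\eta N .$$

A rough random variable is a weighted sum of components as in (iii). This leads to the escape theorem. For $\alpha>1$ set
$$\theta_*:=\frac{\alpha+1}{2\alpha}\in\Big(\frac1\alpha,1\Big).$$

**Theorem 3.2.** *Let $\alpha>1$, $n\ge1$, and $\eta>0$ satisfy $\lambda_j\le\eta(n/j)^\alpha$ for all $j>n$, and put $N:=\alpha n/(\alpha-1)$. Then there is a set $S$ with*
$$|S|\le8N,\qquad\|K_S\|\le2^{\sqrt{2\log_2(4N)}}\,\eta,$$
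*such that for all $\theta\in(\theta_*,1]$, all $0\le\gamma<\theta-1/\alpha$, and all $Y\preceq X_\theta$,*
$$\mathbb E\|Y-I_SY\|_\gamma^2\le C\,n\,\eta^{\theta-\gamma}.$$
*The constant $C$ depends only on $\alpha,\theta,\gamma$.*

For polynomial decay we obtain a concentration inequality of the type proved in [23], now for a misspecified model.

**Corollary 3.3.** *Suppose that $\lambda_j\le C_0j^{-\alpha}$ with $\alpha>1$. For every $n\ge1$ there is a set $S_n$ with $|S_n|\le n$ and*
$$\|K_{S_n}\|\le C\,2^{\sqrt{2\log_2n}}\,n^{-\alpha}$$
*that has the following property. Let $\theta\in(\theta_*,1]$ and $0\le\gamma<\theta-1/\alpha$, and let $E$ be a Banach space into which $H^\gamma$ embeds continuously. Then, for all $Y\preceq X_\theta$ and $\tau>0$,*
$$\mu\Big(\|Y-I_{S_n}Y\|_E\le C'\sqrt{\max\{1,\tau\}}\;n^{\frac{1-\alpha(\theta-\gamma)}2}\Big)\ge1-\mathrm e^{-\tau}.$$
*Here $C$ depends only on $C_0$ and $\alpha$, while $C'$ depends also on $\theta$, $\gamma$, and the norm of the embedding.*

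If $\lambda_j\asymp j^{-\alpha}$, then (2) shows that this rate is optimal for $Y=X_\theta$ and $E=H^\gamma$. This remains so among methods that know $\theta$ and may use arbitrary linear functionals. The next theorem shows that $\theta_*$ cannot be lowered.

**Theorem 3.4.** *For every $\alpha>1$ there is a strictly positive definite kernel on $T=\mathbb N$, with counting measure and $\lambda_j\asymp j^{-\alpha}$, that has the following property. For each $\theta\in(1/\alpha,1)$ there is an $\varepsilon>0$ such that, for all sufficiently large $n$ and all sets $S$ with $|S|\le n$:*

*(a) If $\theta<\theta_*$ and $\|K_S\|\le n^{-\alpha+\varepsilon}$, then*
$$\mathbb E\|X_\theta-I_SX_\theta\|^2\ge n^{1-\alpha\theta+\varepsilon}. \tag{3}$$
*If in addition $\alpha\theta<1+\frac{\alpha-1}{2\alpha}$, the left-hand side is at least $n^\varepsilon$.*

*(b) If $\theta<1/2$, then (3) holds with no condition on $K_S$.*

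*(c) With no further condition on $\theta$ or $S$,*
$$\sup_{\|f\|_\theta\le1}\|f-I_Sf\|^2\ge n^{-\alpha\theta+\varepsilon}.$$

By [7], the order $n^{-\alpha\theta}$ in (c) can be reached from $n$ point values by another method. The loss is therefore caused by interpolating with $k$. Part (a) also shows that $\psi(\delta)$ cannot be replaced by $C\delta^c$ with $c>1/2$, since the proof of Theorem 3.2 would then give a smaller threshold.

**Remark 3.5.** The kernel in Theorem 3.4 extends by zero to a continuous kernel on the compact metrizable space $\mathbb N\cup\{\infty\}$. We do not settle the case $\theta=\theta_*$. For $1/2\le\theta<\theta_*$, we also do not know whether the optimal rate for $X_\theta$ can always be reached by giving up accuracy on the native space. Finally, our bound for $\|K_{S_n}\|$ exceeds the optimal order $n^{-\alpha}$ by a subpolynomial factor.

## 4 Examples

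### 4.1 Sobolev Covariance on Irregular Sets

Let $T\subset\mathbb R^d$ be a bounded Borel set of positive Lebesgue measure $\rho$. Let $k$ be the Matérn kernel whose native space on $\mathbb R^d$ is the Sobolev space $W_2^s$, $s>d/2$. Comparison with a cube containing $T$ gives $\lambda_j\le Cj^{-2s/d}$.

Fix $s_0\in(d/2,s]$, let $Y$ be the Matérn field of order $s_0$, and put $\theta=s_0/s$. By interpolation of Hilbert scales, restriction maps $W_2^{s_0}(\mathbb R^d)$ boundedly into $H^\theta$. After deleting a null set, a multiple of $Y$ is therefore dominated by $X_\theta$. If $s_0-d/2>(s-d/2)/2$, Corollary 3.3 gives
$$\mu\Big(\|Y-I_{S_n}Y\|\le C\sqrt{\max\{1,\tau\}}\,n^{1/2-s_0/d}\Big)\ge1-\mathrm e^{-\tau}.$$
On regular domains, the results of [18, 22] need no such restriction on $s_0$. The bound above needs no regularity of $T$.

### 4.2 Products of Spheres

As in [23, Section 4.4], let $T=\mathbb S^{d_1}\times\mathbb S^{d_2}$ and $d=d_1+d_2$. Suppose that the products of spherical harmonics of bidegree $\mathbf j$ are eigenfunctions of $k$ with eigenvalue
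$$0<B_{\mathbf j}\le C(1+|\mathbf j|)^{-2s-d},\qquad s>0.$$
No matching lower bound is assumed, so $H$ need not be a Sobolev space. Counting harmonics gives $\alpha=1+2s/d$.

Let the true coefficients be at most $B_{\mathbf j}^\theta$, where $\theta=(2s_0+d)/(2s+d)$ and $s/2<s_0\le s$. Then Corollary 3.3 gives the $L^2$ rate $n^{-s_0/d}$ from $n$ point values. For $s_0=s$, this is the rate obtained in [23] from $n$ harmonic coefficients.

### 4.3 Scaled RKHSs

Theorem 3.1 also applies when the true covariance is not expressed through the eigenfunctions. Let $(v_j)$ be any ONB of $H$ with $\sum_{j>n}\|v_j\|^2\le C_0n^{-b}$ for all $n\ge1$, where $b>0$. Let
$$Y=\sum_jj^{g/2}r_jv_j,\qquad0\le g<b/2 .$$
The RKHS of $Y$ is a scaled RKHS in the sense of [13, 23].

Put $\eta=C_0n^{-1-b}$. Since $\sum_{j>n}\lambda_j\le C_0n^{-b}$, we may take $N=2n$. The blocks $\sum_{2^in<j\le2^{i+1}n}r_jv_j$ satisfy the hypothesis of (iii) with $\delta=2^{-ib}$. The first $n$ terms are controlled by (ii) with $p=1$. Hence $\mathbb E|S|\le4n$ and
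$$\mathbb E\|Y-I_SY\|^2\le2C_0n^{g-b}\Big(1+27\sum_{i\ge0}2^{(i+1)g}\psi(2^{-ib})\Big)\le Cn^{g-b}.$$
In [23, Lemma 5.3] the approximation is the projection onto the span of the first basis functions. Here the points are drawn without knowledge of the basis.

## 5 Proofs of main results

We first define the random set and bound its posterior covariance. We then follow a small component of the model along the construction, which gives the upper bounds. The last subsection constructs the counterexample.

### The Sampling Process

Replacing $k$ by $k/\eta$ and $Y$ by $Y/\sqrt\eta$, we may assume that $\eta=1$ in Theorem 3.1. Let $J:H\to L^2$ be the embedding, and set
$$K:=JJ^*,\qquad D:=J^*J=\int k_t\otimes k_t\,\mathrm d\rho(t).$$
For a finite set $S$, let $P:=1-I_S$ be the orthogonal projection of $H$ onto $H_S:=\{h\in H:h|_S=0\}$. Then $K_S=JPJ^*$. For $u\in[0,1]$ define
$$B=B_{u,S}:=(1+uPDP)^{-1}P,\qquad\Sigma:=JBJ^*,$$
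$$\sigma(t):=\langle k_t,Bk_t\rangle_H,\qquad v_t:=\sigma(t)^{-1/2}JBk_t .$$
If $\sigma(t)=0$, then $Bk_t=0$ and we put $v_t:=0$. Such points do not contribute to any of the integrals below.

**Lemma 5.1.** *For all $u$ and $S$ the following hold.*

*(a) $0\le B\le1$, $\partial_uB=-BDB$, $\partial_u\Sigma=-\Sigma^2$, and $u\|\Sigma\|\le1$.*

*(b) If $\sigma(t)>0$, adding $t$ to $S$ replaces $B$ by $B-\sigma(t)^{-1}Bk_t\otimes Bk_t$ and $\Sigma$ by $\Sigma-v_t\otimes v_t$. In particular, $u\|v_t\|^2\le1$.*

*(c) For all integers $q\ge1$,*
$$\int\sigma\,\mathrm d\rho=\operatorname{tr}\Sigma,\qquad\int\sigma(t)\,v_t\otimes v_t\,\mathrm d\rho=\Sigma^2,\qquad\int\sigma(t)\|v_t\|^{2q}\,\mathrm d\rho\le\operatorname{tr}\Sigma^{q+1}.$$

*Proof.* Part (a) follows by differentiating the resolvent and from $\Sigma=K_S(1+uK_S)^{-1}$.

For (b), note that $Bf$ is the unique element of $H_S$ with
$$\langle Bf,h\rangle_H+u\langle Bf,h\rangle_{L^2}=\langle f,h\rangle_H\qquad\text{for all }h\in H_S .$$
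The function $Bf-\sigma(t)^{-1}(Bf)(t)\,Bk_t$ vanishes on $S\cup\{t\}$. It satisfies the same identity for $h\in H_{S\cup\{t\}}$, because $\langle k_t,h\rangle_H=0$. This proves the update formulas. The updated $\Sigma$ is positive semidefinite, so $\|v_t\|^2\le\|\Sigma\|$.

The two identities in (c) follow from the integral formula for $D$. For the inequality, let $A:=B^{1/2}DB^{1/2}$, which has the same nonzero eigenvalues as $\Sigma$. The unit vectors $h_t:=\sigma(t)^{-1/2}B^{1/2}k_t$ satisfy
$$\|v_t\|^2=\langle h_t,Ah_t\rangle_H,\qquad\int\sigma(t)\,h_t\otimes h_t\,\mathrm d\rho=A .$$
Jensen's inequality gives $\|v_t\|^{2q}\le\langle h_t,A^qh_t\rangle_H$, and we integrate against $\sigma\,\mathrm d\rho$. ∎

Set $a(u):=j$ for $2^{-j}<u\le2^{1-j}$, $j\ge1$. For integers $q\ge0$ we have
$$\int_0^{2^{-q}}a(u)\,\mathrm du=(q+2)2^{-q},\qquad\exp\int_{2^{-q}}^1\frac{a(u)}u\,\mathrm du=2^{q(q+1)/2}. \tag{4}$$

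We let $u$ decrease from $1$ to $0$. Starting from the empty set, we add points at the rate $a(u)\sigma(t)\,\mathrm d\rho(t)$, where $\sigma$ is computed from the current set. Write $S(u)$ for the set obtained when the parameter reaches $u$. The set in Theorem 3.1 is $S:=S(0)$.

Formally, take a Poisson process on $(0,1]\times T\times[0,1]$ with intensity $a(u)k(t,t)\,\mathrm du\,\mathrm d\rho(t)\,\mathrm d\xi$. Its total mass is $2\operatorname{tr}K<\infty$. Go through its atoms $(u,t,\xi)$ in order of decreasing $u$, and accept $t$ if $\xi\,k(t,t)<\sigma(t)$. Since $\sigma(t)\le k(t,t)$, this produces the stated rate. An accepted point satisfies $Pk_t\ne0$, so the kernel matrix stays invertible.

Let $\Phi(u,S)$ be measurable and continuously differentiable in $u$. Suppose that $\partial_u\Phi$ and the increments $\nabla_t\Phi:=\Phi(u,S\cup\{t\})-\Phi(u,S)$ are bounded. Apply the fundamental theorem of calculus between the finitely many jumps, and the Poisson compensation formula to the jumps. This shows that $\bar\Phi(u):=\mathbb E\,\Phi(u,S(u))$ is absolutely continuous on $[0,1]$ and that, almost everywhere,
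$$-\bar\Phi'(u)=\mathbb E\Big[-\partial_u\Phi+a(u)\int\sigma(t)\,\nabla_t\Phi\,\mathrm d\rho(t)\Big]. \tag{5}$$
For the functionals below, boundedness follows from $0\le\Sigma\le K$ and from (7).

**Lemma 5.2.** *For all integers $p\ge1$ and all $u\le2^{1-p}$,*
$$\phi_p(u):=\mathbb E\operatorname{tr}\Sigma^p\le2^{p(p-1)/2}N .$$

*Proof.* Let $\Sigma':=\Sigma-v_t\otimes v_t$ have eigenvalues $\kappa_i$ and orthonormal eigenvectors $x_i$. Since $0\le\Sigma'\le\Sigma$, Jensen's inequality gives
$$\kappa_i^{p-1}\le\langle x_i,\Sigma x_i\rangle^{p-1}\le\langle x_i,\Sigma^{p-1}x_i\rangle .$$
Multiplying by $\kappa_i$ and summing, we get
$$\operatorname{tr}(\Sigma')^p\le\operatorname{tr}(\Sigma'\Sigma^{p-1})=\operatorname{tr}\Sigma^p-\langle v_t,\Sigma^{p-1}v_t\rangle .$$
A trace inequality of this kind is also used for randomly pivoted Cholesky, see [9, Lemma 3.3]. By (5) and Lemma 5.1,
$$-\phi_p'(u)\le(p-a(u))\,\phi_{p+1}(u).$$
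For $u\le2^{1-p}$ we have $a(u)\ge p$, and hence $\phi_p(u)\le\phi_p(2^{1-p})$. Moreover, $\phi_1(1)=\mathcal N(1)\le N$, and $u\|\Sigma\|\le1$ gives $\phi_{p+1}(2^{-p})\le2^p\phi_p(2^{-p})$. The claim follows by induction on $p$. ∎

### Components with Small Variance

Let $Y\preceq X$ be given by $F:\ell^2\to H$, with $\mathbb E\|Y\|^2=\|JF\|_{\mathrm{HS}}^2\le\delta N$. Define
$$Z:=JBF,\qquad w_t:=F^*Bk_t,\qquad\nu(t):=|w_t|^2,\qquad R:=\|Z\|_{\mathrm{HS}}^2=\int\nu\,\mathrm d\rho. \tag{6}$$
At $u=0$, the quantity $R$ is the mean square interpolation error of $Y$. Because $\|F\|\le1$ and $B^2\le B$, we have the pointwise bound
$$\nu(t)\le\|Bk_t\|_H^2\le\sigma(t). \tag{7}$$

We estimate the growth of $R$ in two ways. The first is efficient while $R$ is small. The second uses (7), and is efficient once few large eigenvalues of $\Sigma$ remain.

**Lemma 5.3.** *For all $u\in[0,1]$ we have $\bar R(u)\le13\,\psi(\delta)N$.*

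*Proof.* Since $\partial_uZ=-\Sigma Z$, we have $-\partial_uR=2\operatorname{tr}(Z^*\Sigma Z)$. Adding $t$ replaces $Z$ by $Z-\sigma(t)^{-1/2}v_t\otimes w_t$, so
$$\sigma(t)\nabla_tR=-2\sigma(t)^{1/2}\langle Z,v_t\otimes w_t\rangle_{\mathrm{HS}}+\nu(t)\|v_t\|^2 .$$
Furthermore, $\int\sigma(t)^{1/2}v_t\otimes w_t\,\mathrm d\rho=JBDBF=\Sigma Z$. Using $a\ge1$ in (5), we obtain
$$-\bar R'=\mathbb E\Big[2(1-a)\operatorname{tr}(Z^*\Sigma Z)+a\int\nu(t)\|v_t\|^2\,\mathrm d\rho\Big]\le a\,\mathbb E\int\nu(t)\|v_t\|^2\,\mathrm d\rho. \tag{8}$$

Fix an integer $q\ge1$. By Lemma 5.1(b), inequality (8) gives $-\bar R'\le a\bar R/u$. The initial value is $\bar R(1)=\|(1+K)^{-1}JF\|^2_{\mathrm{HS}}\le\delta N$. Gronwall's inequality and (4) yield
$$\bar R(u)\le2^{q(q+1)/2}\delta N\qquad\text{for }u\ge2^{-q}. \tag{9}$$

For $u\le2^{-q}$ we apply Hölder's inequality on $\Omega\times T$ to (8). Together with (7) and Lemma 5.1(c), it gives
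$$-\bar R'\le a\,\bar R^{1-1/q}\Big(\mathbb E\int\nu(t)\|v_t\|^{2q}\,\mathrm d\rho\Big)^{1/q}\le a\,\bar R^{1-1/q}\phi_{q+1}^{1/q}.$$
Thus $-\big((\bar R+\epsilon)^{1/q}\big)'\le(a/q)\,\phi_{q+1}^{1/q}$ for every $\epsilon>0$. We integrate, let $\epsilon\to0$, and use (4), (9), and Lemma 5.2:
$$\bar R(u)^{1/q}\le\big(2^{q(q+1)/2}\delta N\big)^{1/q}+\frac{q+2}q\,2^{-q}\big(2^{q(q+1)/2}N\big)^{1/q}.$$
By (9), this holds for all $u\in[0,1]$. Since $(x+y)^q\le2^{q-1}(x^q+y^q)$ and $(1+2/q)^q\le\mathrm e^2$, we get
$$\bar R(u)\le2^{3q/2-1}\big(2^{q^2/2}\delta+\mathrm e^2\,2^{-q^2/2}\big)N .$$

Now let $z:=\sqrt{\log_2(1/\delta)}$ and $q:=\lfloor z\rfloor+1$. Then $2^{q^2/2}\delta\le2^{z+1/2}\sqrt\delta$ and $2^{-q^2/2}\le\sqrt\delta$. Hence
$$\bar R(u)\le(2+\sqrt2\,\mathrm e^2)\,2^{5z/2}\sqrt\delta\,N\le13\,\psi(\delta)N. \qquad∎$$

### Proof of the Upper Bounds

*Proof of Theorem 3.1.* Apply (5) to $\Phi=|S|$. By (4) and Lemma 5.2,
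$$\mathbb E|S|=\int_0^1a\,\phi_1\,\mathrm du\le2N .$$
At $u=0$ we have $\Sigma=K_S$, so (ii) is contained in Lemma 5.2.

For (iii), consider $\Theta:=\operatorname{tr}\big(F^*(1-B)F\big)$. It is finite because $1-B\le I_S+uPDP$. By Lemma 5.1 we have $\partial_u\Theta=R$ and $\nabla_t\Theta=\nu(t)/\sigma(t)\le1$. Thus (5) gives
$$-\bar\Theta'=(a-1)\bar R .$$
Initially,
$$\bar\Theta(1)=\operatorname{tr}\big(F^*D(1+D)^{-1}F\big)\le\delta N\le\psi(\delta)N .$$
Since $\int_0^1(a-1)\,\mathrm du=1$, Lemma 5.3 yields $\bar\Theta(0)\le14\,\psi(\delta)N$. Finally, $\bar\Theta(0)=\mathbb E\|I_SY\|_H^2$ and $\bar R(0)=\mathbb E\|Y-I_SY\|^2$. Adding the two bounds proves (iii). ∎

*Proof of Theorem 3.2.* For $0<\epsilon\le1$ and $b>1$, comparison with an integral gives
$$\sum_{j\ge1}\min\{\epsilon,(n/j)^b\}\le\frac b{b-1}\,n\,\epsilon^{1-1/b}. \tag{10}$$
In particular, $\mathcal N(\eta)\le N$. For $i\ge0$ let
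$$\mathcal J_i:=\{j:2^{-i-1}\eta<\lambda_j\le2^{-i}\eta\},\qquad\delta_i:=2^{-i(1-1/\alpha)}.$$
By (10), $\sum_{j\in\mathcal J_i}\lambda_j\le\delta_i\eta N$. Let $S$ be the random set of Theorem 3.1, and apply (iii) to $\sum_{j\in\mathcal J_i}\sqrt{\lambda_j}\,r_je_j$. It shows that
$$\Delta_i:=\sum_{j\in\mathcal J_i}\lambda_j\big(\|e_j-I_Se_j\|^2+\eta\|I_Se_j\|_H^2\big)$$
has expectation at most $27\,\psi(\delta_i)\eta N$. Consequently
$$W:=\operatorname{tr}K_S+\sum_{i\ge0}\frac{\Delta_i}{(i+1)^2\psi(\delta_i)}$$
satisfies $\mathbb EW\le46\,\eta N$.

Put $p:=\lceil\sqrt{2\log_2(4N)}\rceil$. By Markov's inequality, with probability at least $1/4$,
$$|S|\le8N,\qquad\operatorname{tr}K_S^p\le4\cdot2^{p(p-1)/2}\eta^pN,\qquad W\le184\,\eta N .$$
Fix such a set. This choice does not involve $\theta$, $\gamma$, or $Y$. The second inequality gives $\|K_S\|\le2^{(p-1)/2}(4N)^{1/p}\eta$, which implies the asserted bound for $\|K_S\|$.

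It remains to estimate the right-hand side of (1). Since $x^\gamma\le1+x$ for $x\ge0$,
$$\|h\|_\gamma^2\le\eta^{-\gamma}\big(\|h\|^2+\eta\|h\|_H^2\big),\qquad h\in H. \tag{11}$$
At most $n$ eigenvalues exceed $\eta$, and $\|e_j-I_Se_j\|_H^2\le1/\lambda_j$. Therefore
$$\sum_{\lambda_j>\eta}\lambda_j^\theta\|e_j-I_Se_j\|_\gamma^2\le\eta^{\theta-1-\gamma}\big(\operatorname{tr}K_S+n\eta\big)\le Cn\eta^{\theta-\gamma}.$$

For $\lambda_j\le\eta$, apply (11) to $I_Se_j$ and use $\|I_Se_j\|^2\le2+2\|e_j-I_Se_j\|^2$. This gives
$$\|e_j-I_Se_j\|_\gamma^2\le6\lambda_j^{-\gamma}+4\eta^{-\gamma}\big(\|e_j-I_Se_j\|^2+\eta\|I_Se_j\|_H^2\big).$$
These indices thus contribute at most
$$6\sum_{\lambda_j\le\eta}\lambda_j^{\theta-\gamma}+4\eta^{\theta-1-\gamma}\sum_{i\ge0}2^{(i+1)(1-\theta)}\Delta_i .$$
The first term is at most $Cn\eta^{\theta-\gamma}$, by (10) with $b=\alpha(\theta-\gamma)>1$. By the bound on $W$, the second is at most
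$$Cn\eta^{\theta-\gamma}\sum_{i\ge0}(i+1)^2\,6^{\sqrt i}\,2^{-i(\theta-\theta_*)} .$$
The series converges because $\theta>\theta_*$. ∎

*Proof of Corollary 3.3.* Let $n':=\lfloor(\alpha-1)n/(8\alpha)\rfloor$. If $n'=0$, take $S_n=\emptyset$ and adjust the constants. Otherwise apply Theorem 3.2 with $n'$ and $\eta=C_0(n')^{-\alpha}$.

A centered Gaussian random variable $G$ in a Hilbert space satisfies $\|G\|^2\le5\max\{1,\tau\}\,\mathbb E\|G\|^2$ with probability at least $1-\mathrm e^{-\tau}$; see [16, Lemma 1] and [23, Lemma 5.6]. Apply this to $Y-I_{S_n}Y$ in $H^\gamma$. ∎

### Proof of the Lower Bounds

We build the kernel from finite blocks, each with two regions. The first region carries $m$ modes of large variance. If it receives only about $m$ points, fitting these modes is ill-conditioned, as at the interpolation peak of ridgeless regression [12]. If it receives more, the surplus data are partly attributed to modes that are barely visible there but large on the second region.

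Fix parameters
$$0<x<w<1/2,\qquad y>0. \tag{12}$$
For large $n$ define
$$q:=\lceil n^{1-w}\rceil,\qquad m:=\lceil n^{1-x}\rceil,\qquad L:=\lceil n\ln^2n\rceil,\qquad M:=\lceil n^{1+y}\rceil,$$
and $\Lambda_1:=m^{-\alpha}$, $\Lambda_2:=L^{-\alpha}$, $\Lambda_3:=M^{-\alpha}$. Let $T_1$ and $T_2$ be disjoint sets with $M$ and $L$ elements. Lemma A.1 provides matrices $U\in\mathbb R^{T_1\times m}$ and $G\in\mathbb R^{T_1\times T_2}$ with the following properties, where subscripts denote submatrices and $C_1$ is an absolute constant.

* **(G1)** The $m$ singular values of $U$ lie in $[1/2,2]$, and $\|G\|\le3\sqrt{M/L}$.
* **(G2)** If $S_1\subset T_1$ and $S_2\subset T_2$ have at most $n$ elements each, then the $|S_1|$ singular values of $G_{S_1,T_2\setminus S_2}$ lie in $[1/2,2]$.
* **(G3)** If $S_1\subset T_1$ and $|S_1|\le m+q$, then $|U_{S_1}c|\le C_1q(Mm)^{-1/2}|c|$ for all $c$ in some $2q$-dimensional subspace of $\mathbb R^m$.

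With independent standard Gaussian vectors $\xi,\zeta,g_1,g_2$, define
$$X|_{T_1}:=\sqrt{\Lambda_1}\,U\xi+\sqrt{\Lambda_3}\,G\zeta+\sqrt{\Lambda_3}\,g_1,\qquad X|_{T_2}:=\sqrt{\Lambda_2}\,\zeta+\sqrt{\Lambda_3}\,g_2 .$$
Extending $U$ by zero to $T_2$, we can write the covariance matrix as
$$A=\Lambda_1UU^\top+VV^\top+\Lambda_3\,\mathrm{Id},\qquad V:=\begin{pmatrix}\sqrt{\Lambda_3}\,G\\ \sqrt{\Lambda_2}\,\mathrm{Id}\end{pmatrix}.$$
Since $M\Lambda_3\le L\Lambda_2$, property (G1) gives $\|V\|^2\le10\Lambda_2$. Hence all eigenvalues of $A$ lie in $[\Lambda_3,15\Lambda_1]$, at most $m$ exceed $11\Lambda_2$, and at most $m+L$ exceed $\Lambda_3$. For $t>0$ it follows that
$$\#\{j:\lambda_j(A)>t\}\le2\sum_{b\in\{m,L,M\}}b\,\mathbf 1\{b^\alpha<15/t\}. \tag{13}$$

**Lemma 5.4.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Let $S\subset T_1\cup T_2$ with $|S|\le n$, let $I_S$ be the interpolation matrix of the kernel $A$, and let $Q:=\mathrm{Id}-I_S$. Then at least one of the following is true.*

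*(A) $s_q(QA^{\theta/2})^2\ge c\,\Lambda_1^\theta$ for all $\theta\in(0,1]$.*

*(B) $s_q(QA^{\theta/2})^2\ge c\,\Lambda_3^\theta\min\{Mm/q^2,\ \Lambda_2/\Lambda_3\}$ for all $\theta\in(0,1]$.*

*Proof.* We have $A^\theta\ge\Lambda_3^\theta\,\mathrm{Id}$ and $s_q(Q)\ge s_q(I_S)-1$. Both terms in the minimum tend to infinity with $n$. To prove (B), it therefore suffices to bound $s_q(I_S)^2$ from below by a constant times one of them. Write $S_i:=S\cap T_i$.

*Case 1: $|S_1|\le m+q$.* By (G1) and (G3), the range of $U$ contains a $2q$-dimensional subspace $\mathcal W$ on which
$$|f\mathbf 1_S|\le2C_1q(Mm)^{-1/2}|f|. \tag{14}$$

Suppose first that $s_q(Q|_{\mathcal W})\ge1/2$. Let $\Pi$ be the orthogonal projection onto the range of $U$. Then $A\ge(\Lambda_1/4)\Pi$, and operator monotonicity of the power $\theta$ gives $A^\theta\ge(\Lambda_1/4)^\theta\Pi$. Hence $QA^\theta Q^\top\ge(\Lambda_1/4)^\theta Q\Pi Q^\top$, and (A) holds.

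Otherwise, $|Qf|\le|f|/2$ on a $q$-dimensional subspace of $\mathcal W$. On this subspace, (14) gives
$$|I_S(f\mathbf 1_S)|=|I_Sf|\ge\frac{|f|}2\ge\frac{\sqrt{Mm}}{4C_1q}\,|f\mathbf 1_S| .$$
In particular, $f\mapsto f\mathbf 1_S$ is injective there. Thus $s_q(I_S)\ge\sqrt{Mm}/(4C_1q)$, and (B) holds.

*Case 2: $|S_1|>m+q$.* Let $f$ be supported on $S_1$. Then $I_Sf$ is the conditional mean of $X$ given $X|_{S_2}=0$ and $X|_{S_1}=f$.

Condition first on $X|_{S_2}=0$. This affects only the coordinates of $\zeta$ and $g_2$ indexed by $S_2$. All variables remain centered, and the covariance of $\zeta$ remains at most $\mathrm{Id}$. By (G2) with no columns removed, the conditional covariance $\Gamma$ of $X|_{S_1}$ satisfies
$$\Lambda_3\,\mathrm{Id}\le\Gamma\le\Lambda_1U_{S_1}U_{S_1}^\top+5\Lambda_3\,\mathrm{Id}.$$
Since $U_{S_1}$ has rank at most $m$, at least $q$ eigenvalues of $\Gamma$ are at most $5\Lambda_3$.

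The conditional cross-covariance of $X|_{T_2\setminus S_2}$ and $X|_{S_1}$ is $\sqrt{\Lambda_2\Lambda_3}\,G_{S_1,T_2\setminus S_2}^\top$. Conditioning next on $X|_{S_1}=f$, we obtain
$$(I_Sf)|_{T_2\setminus S_2}=\sqrt{\Lambda_2\Lambda_3}\;G_{S_1,T_2\setminus S_2}^\top\,\Gamma^{-1}f .$$
On the span of the $q$ lowest eigenvectors of $\Gamma$, property (G2) gives $|I_Sf|\ge\frac1{10}\sqrt{\Lambda_2/\Lambda_3}\,|f|$. Hence (B) holds. ∎

*Proof of Theorem 3.4.* For a triple $(x,y,w)$ satisfying (12), form the direct sum of the matrices $A$ over all sufficiently large $n=2^i$. The sequences $m$, $L$, and $M$ grow geometrically. By (13), this sum has $O(t^{-1/\alpha})$ eigenvalues above $t$. Conversely, each block has at least $M$ eigenvalues that are at least $M^{-\alpha}$, and consecutive values of $M$ have bounded ratios. The $j$-th eigenvalue of the sum therefore has order $j^{-\alpha}$.

Enumerate the rational triples satisfying (12). Multiply the sum for the $l$-th triple by a positive constant so small that it has at most $2^{-l}t^{-1/\alpha}$ eigenvalues above $t$, for all $t>0$. Let $K$ be the direct sum of the resulting matrices. It is a strictly positive definite kernel on a countable set, and $\lambda_j\asymp j^{-\alpha}$. Interpolation acts separately on each block and is unaffected by the constant factors.

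With $Q=1-I_S$, we have
$$\sup_{\|f\|_\theta\le1}\|Qf\|^2=s_1(QK^{\theta/2})^2,\qquad\mathbb E\|QX_\theta\|^2=\sum_js_j(QK^{\theta/2})^2,$$
and $\|K_S\|=s_1(QK^{1/2})^2$.

Put $\beta:=\alpha\theta\in(1,\alpha)$ and fix a rational triple. Given $|S|\le n$, apply Lemma 5.4 to the block of this triple whose parameter $2^i$ lies in $[n,2n)$. Alternative (A) gives
$$s_q(QK^{\theta/2})^2\ge c'n^{-\beta+\beta x}\qquad\text{and}\qquad\|K_S\|\ge c'n^{-\alpha+\alpha x}. \tag{15}$$
Alternative (B) gives
$$s_q(QK^{\theta/2})^2\ge c'\frac{n^{-\beta+b}}{\ln^{2\alpha}n},\qquad b:=\min\{2w-x-(\beta-1)y,\ (\alpha-\beta)y\}. \tag{16}$$
Here $c'>0$ does not depend on $n$ or $S$. The worst-case squared error is at least $s_q^2$, and the mean square error is at least $q\,s_q^2\ge n^{1-w}s_q^2$.

It remains to choose the triple. Each requirement below is a strict inequality, so it survives the passage to a nearby rational triple.

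(a) Take $0<y<1/(\alpha-1)$ and $w=(\alpha-1)y/2$. Then
$$b-w=\Big(\frac{\alpha+1}2-\beta\Big)y-x .$$
Since $\theta<\theta_*$, this is positive for small $x$. For $\varepsilon<\min\{\alpha x,\,b-w\}$ and large $n$, the hypothesis on $K_S$ excludes (15), and (16) gives (3).

As $y\to1/(\alpha-1)$ and $x\to0$, the exponent $1-\beta+b-w$ tends to
$$\frac12-\frac{\alpha(\beta-1)}{\alpha-1}.$$
This is positive if $\beta<1+(\alpha-1)/(2\alpha)$, which proves the second assertion.

(b) We need $\min\{\beta x,b\}>w$. Since $2\beta<\alpha$, we can take a small $y$ and $y<x<(\alpha+1-2\beta)y$. Then there is a $w$ with
$$x+(\beta-1)y<w<\min\{\beta x,\ (\alpha-\beta)y\}.$$
For small $y$ this triple satisfies (12). Both (15) and (16) now imply (3) for small $\varepsilon$.

(c) Take $w=1/4$, and take $x$ and $y$ so small that $b>0$. Both alternatives give the claim for $\varepsilon<\min\{\beta x,b\}$.

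Finally, let $\varepsilon$ be the smallest of the values required in the parts that apply to $\theta$. ∎

## A Appendix

We use two published facts about matrices with independent standard normal entries.

* **(R1)** For a $d_1\times d_2$ matrix with $d_1\ge d_2$ and for $t>0$, all $d_2$ singular values lie within $\sqrt{d_2}+t$ of $\sqrt{d_1}$, with probability at least $1-2\mathrm e^{-t^2/2}$ [6, Theorem II.13].
* **(R2)** There are absolute constants $c,C>0$ such that, for a $d\times d$ matrix and $1\le l\le d/2$, the $l$ smallest singular values are at most $Cl/\sqrt d$, with probability at least $1-C\mathrm e^{-cl^2}$ [21].

**Lemma A.1.** *Under (12) and for all sufficiently large $n$, there are matrices $U$ and $G$ satisfying (G1)–(G3).*

*Proof.* Let $U$ and $G$ have independent centered normal entries with variances $1/M$ and $1/L$, respectively. Since $m=o(M)$ and $L\le M$, fact (R1) with $t=\sqrt M/4$ shows that (G1) holds with probability tending to one.

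For fixed $S_1$ and $S_2$, apply (R1) with $t=\sqrt L/4$ to $\sqrt L\,G_{S_1,T_2\setminus S_2}^\top$. Since $n=o(L)$, the conclusion of (G2) fails with probability at most $2\mathrm e^{-L/32}$. There are at most $(M+1)^{2n}=\mathrm e^{O(n\ln n)}$ pairs $(S_1,S_2)$, while $L\ge n\ln^2n$. So (G2) holds with probability tending to one.

For (G3) it suffices to treat $|S_1|=m+q$, because deleting rows cannot increase $|U_{S_1}c|$. Append $q$ independent standard Gaussian columns to $\sqrt M\,U_{S_1}$. Apply (R2) to the resulting square matrix with $l=3q$, which is allowed since $q=o(m)$. Except with probability $C\mathrm e^{-9cq^2}$, this matrix has norm at most $3Cq/\sqrt m$ on a $3q$-dimensional subspace of $\mathbb R^{m+q}$.

That subspace meets $\mathbb R^m\times\{0\}$ in dimension at least $2q$, which gives the conclusion of (G3) for $S_1$ with $C_1=3C$. There are $\mathrm e^{O(n\ln n)}$ choices of $S_1$, while $q^2\ge n^{2-2w}$ and $w<1/2$. So (G3) also holds with probability tending to one. ∎
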